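\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\large\sc Asymptotic independence in kernel deconvolution\\
and the phase of the error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether the values of the deconvolution kernel density estimator at distinct points must be asymptotically independent when only the modulus of the error characteristic function is prescribed, $|\phi(t)|\sim B|t|^{-\beta}$. The answer changes at $\beta=1/2$. For $\beta\le1/2$, the nonnegativity of the error density forces any bandwidth-free limit covariance matrix to be diagonal. For $\beta>1/2$, every nonsingular correlation matrix occurs, even with independent observations. We then find the tail conditions which restore independence. Bounded support is sufficient, and no weaker tail bound is. If the asymptotics of $|\phi|$ hold with a polynomial remainder, the threshold is the Poisson tail $e^{-cy\log y}$. We also describe all limit variances for $\beta>1/2$. The results apply to strongly mixing random fields observed on arbitrary finite regions.
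\end{abstract}

\section{Introduction and main results}

Consider a stationary real random field $(X_s)_{s\in\Z^d}$ with unknown marginal density $f_X$. The data are $Y_s=X_s+\theta_s$ for $s$ in a finite set $\Lambda_n\subset\Z^d$. The errors $\theta_s$ are i.i.d., independent of $X$, with known density $f_\theta$, so that $Y_0$ has density $f_Y=f_X\star f_\theta$. We write $\hat v(t)=\int e^{ity}v(y)dy$ and $\phi=\hat f_\theta$. The estimator of Stefanski and Carroll \cite{SC}, with kernel $K$ and bandwidth $b_n$, is
$$
f_n(x)=\frac1{|\Lambda_n|}\sum_{s\in\Lambda_n}G_{b_n}(Y_s-x),\qquad
G_b(y)=\frac1{2\pi}\int_\R e^{ity}\frac{\hat K(bt)}{\phi(t)}dt .
$$
For polynomially decaying $\phi$, its asymptotic normality was studied by Fan \cite{Fan} for independent data, by Masry \cite{Masry} and Kulik \cite{Kulik} for time series, and by Li \cite{Li} and El Ghini and El Machkouri \cite{EE} for random fields.

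Theorem 1 of \cite{EE} gives a diagonal limit covariance matrix at distinct points, and its assumption on $\phi$ involves only the modulus $|\phi|$. The variance computation there replaces $\phi(t)$ by $B|t|^{-\beta}$, so it also uses information on the \emph{phase}
$$
u(t)=\phi(t)/|\phi(t)| .
$$
Such information is usually assumed, through the convergence of $t^\beta\phi(t)$ as in \cite{Fan}, or through the bound $\phi'(t)=O(|t|^{-\beta-1})$ as in Kato and Sasaki \cite{KS}. Upper bounds on the risk do not need it (see Lounici and Nickl \cite{LN}). Our aim is to decide when asymptotic independence follows from the modulus alone. The question is not only about Fourier multipliers: $\phi$ has to be the transform of a nonnegative function, and this may constrain its phase.

We have not found this question in the literature. The nearest phenomena known to us concern other types of errors. For supersmooth errors, van Es and Uh \cite{EU} obtain a limit variance which does not depend on $x$ or $f_X$. When $\phi$ has real zeros, Belomestny and Goldenshluger \cite{BG} obtain deconvolution kernels which are series of translates, as in our example below.

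For $s\in\Z^d$ let $|s|$ be its maximum norm. Let $\alpha(m)$ be the supremum of $|\P(A\cap A')-\P(A)\P(A')|$ over $A\in\sigma(X_0)$, $A'\in\sigma(X_s)$ and $|s|\ge m$. The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] The density $f_X$ is bounded, the pairs $(X_0,X_s)$, $s\ne0$, have uniformly bounded densities, and $\alpha(m)=O(m^{-2d})$.
\item[\textbf{(A2)}] $\phi$ has no real zero, and $t^\beta|\phi(t)|\to B$ as $t\to+\infty$, with $\beta>0$ and $B>0$.
\item[\textbf{(A3)}] $K$ is real, even, continuous and integrable, $\int K=1$, and $\hat K$ is supported in $[-1,1]$.
\item[\textbf{(A4)}] $b_n\to0$ and $|\Lambda_n|b_n\to\infty$.
\end{itemize}
Put $g_b=b^{\beta+1/2}G_b$ and
$$
\Gamma_b(x,x')=\int_\R g_b(y-x)g_b(y-x')f_Y(y)dy,\qquad
\sigma^2=\frac1{2\pi B^2}\int_\R|t|^{2\beta}\hat K(t)^2dt .
$$
Fix distinct points $x_1,\dots,x_k$, and let
$$
Z_n=(|\Lambda_n|b_n^{2\beta+1})^{1/2}\big(f_n(x_j)-\E f_n(x_j)\big)_{j\le k},
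\qquad \Sigma_b=\big(\Gamma_b(x_j,x_l)\big)_{j,l\le k}.
$$
The empirical version $S_n$ of $\Sigma_{b_n}$ has entries $|\Lambda_n|^{-1}\sum_{s\in\Lambda_n}g_{b_n}(Y_s-x_j)g_{b_n}(Y_s-x_l)$. We begin with a normal approximation which is valid for every phase.

\begin{Prop}\label{clt}
The matrices $\Sigma_b$, $0<b\le1$, are bounded. For every $\lambda\in\R^k$,
$$
\E e^{i\lambda^\top Z_n}-e^{-\lambda^\top\Sigma_{b_n}\lambda/2}\to0 .
$$
Moreover $S_n-\Sigma_{b_n}\to0$ in probability.
\end{Prop}

Thus $Z_n$ converges in law to $\mathcal N(0,V)$ for all regions and bandwidths satisfying (A4) if and only if $\Sigma_b\to V$ as $b\to0$. One restriction on $V$ holds for all $\beta$.

\begin{Prop}\label{pd}
If $f_Y>0$ on $\R$, every limit point of $\Sigma_b$ as $b\to0$ is either zero or positive definite. Hence, if also $\liminf\Gamma_{b_n}(x_1,x_1)>0$, then $S_n^{-1/2}Z_n$ converges in law to $\mathcal N(0,\mathrm{Id})$.
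\end{Prop}

We call an error law \emph{decorrelating} if $\Gamma_b(x,x')\to0$ as $b\to0$ for all $x\ne x'$, all bounded $f_X$ and all $K$. We say that it has an \emph{echo} at the lag $h\ne0$ if, for all bounded $f_X$ and all $K$, the limit of $\Gamma_b(x,x+h)$ exists for every $x$ and is nonzero for some $x$.

\medskip\noindent\textbf{Example.} Let $a_0=-1/3$, $a_j=8\cdot3^{-j-1}$ for $j\ge1$, and
$$
f_\theta(y)=\frac12\sum_{j\ge0}a_je^{-|y-j|},\qquad
\phi(t)=\frac{3e^{it}-1}{3-e^{it}}\cdot\frac1{1+t^2}.
$$
This is a positive density, because $e^{-|y-j|}\ge e^{-j}e^{-|y|}$ and $\sum a_je^{-j}=(3-e)/(3e-1)>0$. The modulus of $\phi$ is exactly that of the Laplace law. Lemma \ref{allpass} below shows that there is an echo at lag $1$, with
$$
\Gamma_b(x,x+1)\to\sigma^2\sum_{j\ge1}a_ja_{j-1}f_Y(x+j).
$$
So the diagonal limit in \cite{EE} needs a further hypothesis, even for i.i.d. data.

\medskip Our main theorem determines the values of $\beta$ for which this can happen, and how far it can go.

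\begin{Th}\label{half}
\begin{itemize}
\item[(i)] If $\beta<1/2$, every error law satisfying (A2) is decorrelating.
\item[(ii)] If $\beta=1/2$ and $x\ne x'$, then $\int_\eps^1\Gamma_b(x,x')\,db/b=o(\log(1/\eps))$ as $\eps\to0$. In particular, if $\Sigma_b$ converges as $b\to0$, its limit is diagonal.
\item[(iii)] Let $\beta>1/2$ and let $V$ be any positive definite $k\times k$ matrix. There exist a positive bounded error density satisfying (A2) with this $\beta$, a smooth compactly supported density $f_X$ and a number $c>0$ such that $\Sigma_b\to cV$.
\end{itemize}
\end{Th}

\noindent\textbf{Remark 1.} Together with Proposition \ref{pd}, this classifies the correlation matrices of the nonzero limits $\lim_{b\to0}\Sigma_b$ when $f_Y>0$. For $\beta\le1/2$ the identity is the only one. For $\beta>1/2$ they are exactly the nonsingular correlation matrices.

\medskip For $\beta>1/2$ one may hope to recover independence by assuming light tails. The next result says how light they must be.

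\begin{Th}\label{tails}
An error law satisfying (A2) is decorrelating in each of the following cases.
\begin{itemize}
\item[(i)] $\theta_0$ is bounded.
\item[(ii)] For some $\delta>0$,
\begin{equation}\label{rem}
t^\beta|\phi(t)|=B+O(t^{-\delta})\quad\text{as }t\to+\infty,
\end{equation}
and $\P(|\theta_0|>y)=O(e^{-cy\log y})$ as $y\to\infty$, for every $c>0$.
\end{itemize}
Both conditions are sharp for every $\beta>1/2$:
\begin{itemize}
\item[(iii)] For any positive nonincreasing function $\Theta$, there is an error law with an echo which satisfies (A2) and $\P(|\theta_0|>y)\le\Theta(y)$ for large $y$.
\item[(iv)] For any $c>0$, there is an error law with an echo which satisfies (A2), (\ref{rem}) and $\P(|\theta_0|>y)\le e^{-cy\log y}$ for large $y$.
\end{itemize}
\end{Th}

\noindent\textbf{Remark 2.} Nothing is assumed on the phase or on the derivatives of $\phi$ in (i) and (ii). The scale $y\log y$ is known in a different problem about Fourier transforms of rapidly decaying measures, namely Ostrovskii's extension of the Titchmarsh convolution theorem \cite{Ost}. We do not use that result.

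\medskip Without any additional assumption, the lags at which independence fails are rare.

\begin{Th}\label{rare}
For every error law satisfying (A2) there is a set $\mathcal E\subset\R$ of Hausdorff dimension zero, depending only on this law, such that $\Gamma_b(x,x')\to0$ whenever $x'-x\notin\mathcal E$.
\end{Th}

Finally, we describe what can replace the classical variance $\sigma^2f_Y(x)$.

\begin{Th}\label{var}
Every sequence of bandwidths tending to zero has a subsequence along which, for all $x$ and all bounded $f_X$,
\begin{equation}\label{nu}
\Gamma_b(x,x)\to\sigma^2\int_\R f_Y(x+y)\nu(dy),
\end{equation}
where $\nu$ is a nonnegative measure of mass at most one. Conversely, let $\beta>1/2$ and let $\nu$ be any such measure. Then (\ref{nu}) holds as $b\to0$ for some decorrelating error law satisfying (A2).
\end{Th}

\noindent\textbf{Remark 3.} The choice $\nu=0$ shows that the zero limit in Proposition \ref{pd} does occur. We do not determine which $\nu$ occur for $\beta\le1/2$, nor whether a non-diagonal limit can appear along a subsequence when $\beta=1/2$.

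\section{Proofs}

The letter $\kappa$ stands for a positive constant which may change from line to line, and $0<b\le1$. We write $C_0$ for the real continuous functions vanishing at infinity. Since $f_X$ is bounded, $f_Y$ is uniformly continuous and integrable, so $f_Y\in C_0$.

We use van der Corput's estimates (\cite{Stein}, Chapter VIII, \S1.2). If $\Phi$ is real and smooth on an interval $J$, then $|\int_Je^{i\Phi}|\le\kappa/\lambda$ when $\Phi'$ is monotone and $|\Phi'|\ge\lambda$, and $|\int_Je^{i\Phi}|\le\kappa\lambda^{-1/2}$ when $|\Phi''|\ge\lambda$. With a $C^1$ amplitude $\omega$, these bounds are multiplied by $\sup|\omega|+\int|\omega'|$.

The function $g_b$ is real, and $\hat g_b(t)=b^{\beta+1/2}\hat K(bt)u(t)/|\phi(t)|$. As $1/|\phi(t)|\le\kappa(1+|t|)^\beta$,
\begin{equation}\label{bounds}
|\hat g_b|\le\kappa b^{1/2}\mathbf 1_{[-1/b,1/b]},\qquad \|g_b\|_2\le\kappa,\qquad\|g_b\|_\infty\le\kappa b^{-1/2}.
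\end{equation}
Let $q(t)=|t|^\beta\hat K(t)/B$. A change of variable and dominated convergence give
\begin{equation}\label{approx}
\|\hat g_b-b^{1/2}q(b\,\cdot)u\|_2\to0\qquad\text{and}\qquad\|g_b\|_2^2\to\sigma^2 .
\end{equation}
Lemmas \ref{cov}, \ref{red}, \ref{zeros} and \ref{poly} are proved in the appendix.

\subsection{Proofs of Propositions \ref{clt} and \ref{pd}}

\begin{lemma}\label{cov}
If $\|v\|_1\le1$ and $\|v\|_\infty\le1/b$, then $\V(\sum_{s\in\Lambda}v(X_s))\le\kappa|\Lambda|/b$ for every finite $\Lambda\subset\Z^d$.
\end{lemma}

\noindent\emph{Proof of Proposition \ref{clt}.} Boundedness follows from (\ref{bounds}). Write $N=|\Lambda_n|$, $b=b_n$ and $H_b=\sum_j\lambda_jg_b(\cdot-x_j)$. Put
$$
\mu(z)=\E H_b(z+\theta_0)=b^{\beta-1/2}\sum_j\lambda_jK\Big(\frac{z-x_j}b\Big),\qquad W(z)=\E H_b^2(z+\theta_0).
$$
Then $\|W\|_1\le\kappa$, $\|W\|_\infty\le\kappa/b$, $\E W(X_0)=\lambda^\top\Sigma_b\lambda$ and $\E\mu^2(X_0)\le\kappa b^{2\beta}$. By Lemma \ref{cov},
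$$
\V\Big(N^{-1/2}\sum_s\mu(X_s)\Big)\le\kappa b^{2\beta},\qquad
\V\Big(N^{-1}\sum_sW(X_s)\Big)\le\frac\kappa{Nb}.
$$
Hence $\lambda^\top Z_n-\sum_s\xi_s\to0$ in $L^2$, where $\xi_s=N^{-1/2}(H_b(Y_s)-\mu(X_s))$. Given $X$, the $\xi_s$ are independent, centered and bounded by $\kappa(Nb)^{-1/2}$. Their total conditional variance $v_n=N^{-1}\sum_s(W-\mu^2)(X_s)$ satisfies $v_n-\lambda^\top\Sigma_b\lambda\to0$ in $L^1$. Replacing the $\xi_s$ one at a time by Gaussian variables with the same variances gives
$$
\big|\E(e^{i\sum\xi_s}\mid X)-e^{-v_n/2}\big|\le\kappa\sum_s\E(|\xi_s|^3\mid X)\le\kappa(Nb)^{-1/2}v_n,
$$
which proves the normal approximation. Finally, $\lambda^\top S_n\lambda-N^{-1}\sum_sW(X_s)$ has second moment at most $N^{-1}\E H_b^4(Y_0)\le\kappa/(Nb)$. \fin

\noindent\emph{Proof of Proposition \ref{pd}.} Suppose that $\Sigma_b\to V$ along a sequence, and that $\lambda^\top V\lambda=0$ with $\lambda\ne0$. As $f_Y$ is continuous and positive, $H_b\to0$ in $L^2_{loc}$. Take a Schwartz function $\chi$ with $\chi(0)=1$ and $\hat\chi$ supported in $[-1,1]$. For $R\ge1$ let $r=\chi(\cdot/R)g_b$. Then $\|\chi(\cdot/R)H_b\|_2\to0$ and
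$$
\Big\|\sum_j\lambda_jr(\cdot-x_j)-\chi(\cdot/R)H_b\Big\|_2\le\kappa/R .
$$
So $\limsup\|\Xi\hat r\|_2\le\kappa/R$, where $\Xi(t)=\sum_j\lambda_je^{ix_jt}$. By (\ref{bounds}), $|\hat r|\le\kappa b^{1/2}\mathbf 1_{[-2/b,2/b]}$ uniformly in $R$. Splitting according to whether $|\Xi|\ge\eta$, we get
$$
\limsup\|r\|_2^2\le\kappa(R\eta)^{-2}+\kappa\sup_{t_0}\mathrm{Leb}\{t\in[t_0,t_0+1]:|\Xi(t)|<\eta\}.
$$
The supremum tends to $0$ with $\eta$. Otherwise some translates of $\Xi$ would converge to a nonzero exponential sum vanishing on a set of positive measure, which contradicts analyticity. Letting $R\to\infty$ and then $\eta\to0$ shows that $g_b\to0$ in $L^2_{loc}$. Since $f_Y\in C_0$, this gives $V=0$. The second assertion follows from Proposition \ref{clt} by passing to subsequences. \fin

\subsection{Reduction to the phase}

For $w\in C_0$ put $I_b(h,w)=\int g_b(y)g_b(y-h)w(y)dy$. Then
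\begin{equation}\label{I}
\Gamma_b(x,x+h)=I_b(h,f_Y(x+\cdot)),\qquad|I_b(h,w)|\le\kappa\|w\|_\infty .
\end{equation}
Let $\W$ be the set of real functions $w(y)=\int e^{i\tau y}\omega(\tau)d\tau$ with $\omega$ smooth and compactly supported. It is dense in $C_0$, so by (\ref{I}) it suffices to compute limits of $I_b(h,w)$ for $w\in\W$. For such $w$ define the bounded function
$$
A_w(t)=\int\omega(\tau)u(t+\tau)\overline{u(t)}\,d\tau .
$$
Let $p$ be the probability density on $[0,1]$ proportional to $q^2$, extended by zero.

\begin{lemma}\label{red}
For $w\in\W$ and $h\in\R$, as $b\to0$,
$$
I_b(h,w)=\sigma^2\Re\int_0^\infty b\,p(bt)A_w(t)e^{-ith}dt+o(1).
$$
In particular, if $T^{-1}\int_0^TA_w(t)e^{-ith}dt\to m$ as $T\to\infty$, then $I_b(h,w)\to\sigma^2\Re m$.
\end{lemma}

Borrowing a term from signal processing, we call a summable real family $a=(a_y)_{y\in\R}$ an \emph{all-pass filter} if $E(t)=\sum_ya_ye^{iyt}$ has modulus one on $\R$. Averaging $|E|^2$ gives $\sum a_y^2=1$. We say that $u$ \emph{follows} a function $U$ of modulus one if, for every $\tau$,
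$$
u(t+\tau)\overline{u(t)}-U(t+\tau)\overline{U(t)}\to0\quad\text{as }t\to+\infty .
$$

\begin{lemma}\label{allpass}
If $u$ follows the transform $E$ of an all-pass filter $a$, then
\begin{equation}\label{echo}
\Gamma_b(x,x')\to\sigma^2\sum_ya_{y-x}a_{y-x'}f_Y(y).
\end{equation}
If moreover $a$ is carried by $h\Z$, decays exponentially and satisfies $a_0a_h\ne0$, there is an echo at $h$.
\end{lemma}

\noindent\emph{Proof.} The mean value in $t$ of $E(t+\tau)\overline{E(t)}e^{-ith}$ is $\sum_ya_ya_{y-h}e^{i\tau y}$. So that of $A_w(t)e^{-ith}$ is $\sum_ya_ya_{y-h}w(y)$, and Lemma \ref{red} gives (\ref{echo}). In the second case, the limit of $\Gamma_b(x,x+h)$ has, as a function of $x$, the Fourier transform $\sigma^2\hat f_Y(\tau)\sum_ya_ya_{y-h}e^{-i\tau y}$. The sum is real analytic and not identically zero, and $\hat f_Y\ne0$ near the origin. Hence the limit is not identically zero. \fin

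Under the usual hypotheses recalled in the introduction, $u$ follows the constant $1$, and (\ref{echo}) is the classical diagonal formula.

\subsection{Proof of Theorem \ref{half}}

Fix $h\ne0$. Let $P$ be the standard Cauchy density and $\Pi_b=b^{-1}P(\cdot/b)\star f_\theta$. Parts (i) and (ii) rest on the fact that $\Pi_b\ge0$. By Parseval's formula,
\begin{equation}\label{J}
J_b(\tau):=\int\Pi_b(y)\Pi_b(y-h)e^{i\tau y}dy
=\frac1{2\pi}\int e^{-b|t+\tau|-b|t|}\phi(t+\tau)\overline{\phi(t)}e^{-ith}dt .
\end{equation}

\noindent\emph{Part (i).} Given $\eps>0$, choose a real even Schwartz function $r$ such that $\hat r$ has compact support in $\R\setminus\{0\}$ and $\|B|t|^{-\beta}\hat r-q\|_2\le\eps$. Let $\ell_b=b^{-1/2-\beta}\,r(\cdot/b)\star f_\theta$. Its transform is $b^{1/2-\beta}\hat r(bt)\phi(t)$, so (A2) and (\ref{approx}) give
\begin{equation}\label{ell}
\limsup_{b\to0}\|g_b-\ell_b\|_2\le\eps .
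\end{equation}
Since $|r|\le\kappa_\eps P$ and $f_\theta\ge0$, we have $|\ell_b|\le\kappa_\eps b^{1/2-\beta}\Pi_b$. Therefore
$$
\int|\ell_b(y)\ell_b(y-h)|dy\le\kappa_\eps^2b^{1-2\beta}J_b(0)
=\frac{\kappa_\eps^2}{2\pi}\int e^{-2|t|}b^{-2\beta}|\phi(t/b)|^2e^{-ith/b}dt .
$$
The function $b^{-2\beta}|\phi(t/b)|^2$ tends to $B^2|t|^{-2\beta}$ and is bounded by $\kappa|t|^{-2\beta}$. As $2\beta<1$, dominated convergence and the Riemann--Lebesgue lemma show that the right side tends to $0$. By (\ref{ell}), $\limsup|I_b(h,w)|\le\kappa\eps\|w\|_\infty$ for every small $\eps$, which proves (i).

\medskip\noindent\emph{Part (ii).} Now $|\phi(t+\tau)\phi(t)|=(B^2+o(1))/|t|$ as $|t|\to\infty$, uniformly for bounded $\tau$. So (\ref{J}) gives, with the same uniformity,
$$
J_\eps(\tau)=\frac{B^2}{2\pi}\int_{1<|t|<1/\eps}u(t+\tau)\overline{u(t)}e^{-ith}\frac{dt}{|t|}+o(\log(1/\eps)).
$$
For $\tau=0$ the integral is bounded. Since $\Pi_\eps\ge0$, it follows that $|J_\eps(\tau)|\le J_\eps(0)=o(\log(1/\eps))$. We integrate against $\omega$ and use $A_w(-t)=\overline{A_w(t)}$ to obtain
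$$
\Re\int_1^{1/\eps}A_w(t)e^{-ith}\frac{dt}t=o(\log(1/\eps)),\qquad w\in\W .
$$
The function $t\mapsto\int_\eps^1p(bt)db=t^{-1}\int_{\eps t}^tp$ differs from $t^{-1}\mathbf 1_{[1,1/\eps]}(t)$ by $O(1)$ in $L^1(0,\infty)$. Lemma \ref{red} then gives $\int_\eps^1I_b(h,w)db/b=o(\log(1/\eps))$, which proves (ii).

\medskip\noindent\emph{Construction of error laws for $\beta>1/2$.} Put $\gamma=\min(1/2,(2\beta-1)/5)$. By van der Corput's second estimate,
\begin{equation}\label{vdc}
\Big|\int_Je^{i(t^{1-\gamma}-ty)}dt\Big|\le\kappa S^{(1+\gamma)/2}\le\kappa S^{\beta-2\gamma}
\end{equation}
for $S\ge1$, all intervals $J\subset[S/2,2S]$ and all real $y$. Oscillating factors such as $e^{it^{1-\gamma}}$ are a classical way to make an inverse Fourier transform bounded (see Wainger \cite{Wainger}). They suit our purpose because they do not affect the asymptotics of $A_w$.

\begin{lemma}\label{zeros}
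Let $\varrho$ be a positive Schwartz density. Let $f$ satisfy $|f-\varrho|\le\varrho/4$ and $|t|^\beta|\hat f(t)|\to1$. Then there is a density $f_\theta$ with $\varrho/2\le f_\theta\le2\varrho$ which satisfies (A2) for some $B>0$, and such that $\phi-B\hat f$ is a Schwartz function.
\end{lemma}

Given a positive Schwartz density $\varrho$, fix a nondecreasing function $L\ge1$ which tends to infinity so slowly that $\min_{|y|\le L(S)}\varrho(y)\ge S^{-\gamma/2}$ for large $S$.

\begin{lemma}\label{build}
Let $U$ be continuous and of modulus one on $[0,\infty)$. Assume that, as $S\to\infty$,
\begin{itemize}
\item[(a)] $\int_JU(t)e^{i(t^{1-\gamma}-ty)}dt=O(S^{\beta-\gamma})$, uniformly in $y$ and in intervals $J\subset[S/2,2S]$;
\item[(b)] $\sup_{S/4\le t\le4S}|U(t+\tau/L(S))-U(t)|\to0$ for every $\tau$.
\end{itemize}
Then there is an error density with $\varrho/2\le f_\theta\le2\varrho$ which satisfies (A2) and whose phase follows $U$. This applies to the transform of any all-pass filter.
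\end{lemma}

\noindent\emph{Proof.} Let $m(t)=t^{-\beta}e^{it^{1-\gamma}}U(t)$ and $m(-t)=\overline{m(t)}$ for $t>0$. Take a smooth even $\eta$ supported in $\{1/2\le|t|\le2\}$ with $\sum_{S\in2^\Z}\eta(t/S)=1$ for $t\ne0$. For dyadic $S\ge1$, define the real function $v_S$ by $\hat v_S=\eta(\cdot/S)m$. By (a) and integration by parts, $\|v_S\|_\infty\le\kappa S^{-\gamma}$. Let $\zeta$ be smooth and supported in $[-1,1]$, with $0\le\zeta\le1$ and $\zeta(0)=1$. Set
$$
f=\varrho+\sum_{S\ge S_0}\zeta(\cdot/L(S))\,v_S .
$$
By the choice of $L$, the term of index $S$ is at most $\kappa S^{-\gamma/2}\varrho$ in absolute value. So $|f-\varrho|\le\varrho/4$ if $S_0$ is large. The transform of that term at $t>0$ is
$$
\frac1{2\pi}\int\hat\zeta(\tau)\,\hat v_S(t-\tau/L(S))\,d\tau .
$$
At most five indices satisfy $S/4\le t\le4S$. For them this equals $\hat v_S(t)+o(t^{-\beta})$, by (b), dominated convergence and $\int\hat\zeta=2\pi$. For the other indices, $\hat v_S(t)=0$ and the integrand vanishes unless $|\tau|\ge\max(S,t)/4$, so together they contribute $O(t^{-\beta-1})$. Thus $\hat f(t)=m(t)+o(t^{-\beta})$.

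Lemma \ref{zeros} now yields an error density with $u(t)=e^{it^{1-\gamma}}U(t)+o(1)$. This phase follows $U$, because $(t+\tau)^{1-\gamma}-t^{1-\gamma}\to0$. For the transform of an all-pass filter, (a) comes from (\ref{vdc}) and $\sum|a_y|<\infty$, and (b) from uniform continuity. \fin

\noindent\emph{Part (iii).} Let $(e_j)$ be the canonical basis of $\R^k$. The matrices $vv^\top$ with $v=e_j$ or $v=e_j+e_l$, $j<l$, form a basis of the symmetric matrices, and their sum is positive definite. Applying a congruence, we find vectors $v^{(m)}$, $1\le m\le k(k+1)/2$, such that the $v^{(m)}v^{(m)\top}$ form a basis with sum $V$.

Choose $\rho>0$ with $2\rho<|x_j-x_l|$ for $j\ne l$. Let $z_m=mz$ with $z>4\rho+4\max|x_j|$. Writing $\delta_y$ for the Dirac mass at $y$, put
$$
\mu=\sum_{m,j}v_j^{(m)}\big(\delta_{z_m-x_j}-\delta_{x_j-z_m}\big).
$$
This measure is real and odd, so its transform is purely imaginary. Hence the convolution exponential $a=\exp(\eps\mu)$ is an all-pass filter, and $a=\delta_0+\eps\mu+O(\eps^2)$ in total variation. Let $\mathbf a(y)=(a_{y-x_j})_{j\le k}$. If $|y-z_m|\le2\rho$, the point $y-x_j$ can be an atom of $\delta_0+\eps\mu$ only when $y=z_m$, and its mass is then $\eps v_j^{(m)}$. Therefore
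\begin{equation}\label{pattern}
\sum_{|y-z_m|\le2\rho}\big\|\mathbf a(y)-\eps v^{(m)}\mathbf 1_{\{y=z_m\}}\big\|=O(\eps^2),
\qquad\sum_y\|\mathbf a(y)\|^2=k .
\end{equation}
Let $\psi$ be a smooth even density supported in $[-\rho,\rho]$, and let $\varphi$ be the standard normal density. Apply Lemma \ref{build} to $a$ and $\varrho=(1-\eps^3)\psi+\eps^3\varphi$. Uniformly for small $\eps$, the function $\psi\star f_\theta$ is bounded, it is $O(\eps^3)$ outside $[-2\rho,2\rho]$, and its value $c_\eps$ at $0$ is bounded away from zero. By (\ref{echo}) and (\ref{pattern}), the limit of $\Sigma_b$ for $f_X=\psi(\cdot-z_m)$ is
$$
V_m=\sigma^2\sum_y(\psi\star f_\theta)(y-z_m)\,\mathbf a(y)\mathbf a(y)^\top
=\sigma^2c_\eps\eps^2\big(v^{(m)}v^{(m)\top}+O(\eps)\big).
$$
The coordinates of $V$ depend continuously on the basis. So for small $\eps$ we have $V=\sum\pi_mV_m$ with all $\pi_m>0$. As $\Sigma_b$ is linear in $f_X$, the density $f_X=c\sum\pi_m\psi(\cdot-z_m)$, with $c=1/\sum\pi_m$, gives $\Sigma_b\to cV$. \fin

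\subsection{Proof of Theorem \ref{tails}}

\noindent\emph{Parts (i) and (ii).} We show that, on long intervals, the local increments of the argument of $u$ are close to those of a polynomial whose degree is small compared with the length. The following lemma then applies.

\begin{lemma}\label{poly}
Let $w\in\W$, $h\ne0$ and $\eta>0$. There is a constant $\kappa$ such that, for every $D\ge1$, every real polynomial $Q$ of degree less than $D$ and every bounded interval $J$,
$$
\Big|\int_JA^Q(t)e^{-ith}dt\Big|\le\eta|J|+\kappa D,\quad\text{where }
A^Q(t)=\int\omega(\tau)\exp\Big(i\int_t^{t+\tau}Q\Big)d\tau .
$$
\end{lemma}

For large $T$ put
$$
\eps=\frac1T+\sup_{t\ge T/2}\Big|\frac{t^\beta|\phi(t)|}B-1\Big|,\qquad
\ell=\min\{y\ge2:\P(|\theta_0|>y)\le T^{-\beta-1}\}.
$$
In case (i), $\ell$ is bounded and $\eps\to0$. In case (ii), $\ell\log\ell=o(\log T)$ and $\log(1/\eps)\ge\kappa\log T$. In both cases $\ell\log\ell=o(\log(1/\eps))$. Set
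$$
R=\frac{\log(1/\eps)}{64\ell},\qquad D=\big\lceil\sqrt{R\log\ell}\,\big\rceil .
$$
Then $R\le\log T$, $R\to\infty$, $D/R\to0$ and $D/\log\ell\to\infty$.

\medskip\noindent\emph{Step 1: an entire function close to $u$.} Let $\zeta_0$ be smooth, with $0\le\zeta_0\le1$, supported in $[1/2,4]$ and equal to $1$ on $[3/4,3]$. The function $\chi(t)=\zeta_0(t/T)|t|^\beta/B$ is the transform of $T^{\beta+1}r(Ty)$ for a fixed Schwartz function $r$. Define
$$
F(z)=\int_{-1}^1e^{izy}T^{\beta+1}r(Ty)dy\;\cdot\int_{-\ell}^{\ell}e^{izy}f_\theta(y)dy .
$$
On $\R$, the first factor is $\chi+O(1/T)$ and the second is $\phi+O(T^{-\beta-1})$. Since $|\chi|\le\kappa T^\beta$, we get $|F-\chi\phi|\le\kappa/T$. So $|F|\le2$ on $\R$, and
\begin{equation}\label{Fu}
|F-u|\le\kappa\eps\quad\text{on }[3T/4,3T].
\end{equation}
The function $F$ is entire of exponential type at most $2\ell$. By the Phragm\'en--Lindel\"of principle, $|F(z)|\le2e^{2\ell|\Im z|}$.

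\medskip\noindent\emph{Step 2: large discs without zeros.} Let $H(z)=F(z)\overline{F(\bar z)}-1$. The entire function $e^{4i\ell z}H(z)$ is bounded by $5$ in the upper half-plane, and by $\kappa\eps$ on $[3T/4,3T]$. This segment has harmonic measure at least $1/2$ at every point of the half-disc of which it is the diameter. The two-constants theorem therefore gives $|H(z)|\le\kappa\eps^{1/2}e^{4\ell|\Im z|}$ in this half-disc, and by symmetry in the full disc.

Let $t_0\in[T,2T]$. For $|z-t_0|\le4R$ and large $T$, we get $|H(z)|\le\kappa\eps^{1/4}\le1/2$. Hence
$$
\tfrac14e^{-8\ell R}\le|F(z)|\le2e^{8\ell R}.
$$
So $F=e^{i\Psi}$ on this disc, with $\Psi$ holomorphic and $|\Im\Psi|\le9\ell R$.

\medskip\noindent\emph{Step 3: polynomial approximation.} Write $\Psi(z)=\sum c_j(z-t_0)^j$. The bound on $\Im\Psi$ gives $|c_j|\le18\ell R(4R)^{-j}$ for $j\ge1$. Let $Q(t)=\sum_{j=1}^Dj\,(\Re c_j)(t-t_0)^{j-1}$. For real $t$ with $|t-t_0|\le2R$,
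$$
|\Re\Psi'(t)-Q(t)|\le9\ell\sum_{j>D}j2^{-j}\to0,
$$
because $D/\log\ell\to\infty$. By (\ref{Fu}), $u=e^{i\Re\Psi}+O(\eps)$ there. Consequently $A_w=A^Q+o(1)$ on $[t_0,t_0+R]$, uniformly in $t_0$. Since $D=o(R)$, Lemma \ref{poly} gives, for $h\ne0$,
$$
\sup_{T\le t_0\le2T}\Big|\int_{t_0}^{t_0+R}A_w(t)e^{-ith}dt\Big|=o(R).
$$
As $R=o(T)$, the integral over $[T,2T]$ is $o(T)$. By dyadic summation, so is the integral over $[0,T]$. Lemma \ref{red} completes the proof of (i) and (ii).

\medskip\noindent\emph{Part (iii).} Consider
$$
E(t)=e^{i\sin(ht)}=\sum_{j\in\Z}a_{jh}e^{ijht}.
$$
Here $a_{jh}$ is the value at $1$ of the Bessel function of order $j$. So $a$ is an all-pass filter with $|a_{jh}|\le1/|j|!$ and $a_0a_h>0$. There is a positive Schwartz density $\varrho$ with $2\int_{|z|>y}\varrho\le\Theta(y)$ for large $y$: add up the integer translates of a smooth bump, with positive weights decreasing fast enough. Lemmas \ref{build} and \ref{allpass} give an error law with an echo at $h$.

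\medskip\noindent\emph{Part (iv).} Keep the same filter, with $h=1/(3c)$. Let $\varrho$ be the density proportional to $\sum_j\varphi(\cdot-jh)/|j|!$. It is the density of $h\xi+\xi'$, where $\xi'$ is standard normal and $\P(\xi=j)$ is proportional to $1/|j|!$. Its tail at $y$ is at most $\P(|h\xi|>y/2)+\P(|\xi'|>y/2)$, which is at most $\frac12e^{-cy\log y}$ for large $y$.

Take $\zeta$ and $v_S$ from the proof of Lemma \ref{build} with $U=1$. Set
$$
v=\sum_{S\ge S_0}v_S,\qquad f=\varrho+\sum_ja_{jh}(\zeta v)(\cdot-jh).
$$
Since $\|v\|_\infty\le\kappa S_0^{-\gamma}$ and $\zeta\le\kappa\varphi$, we have $|f-\varrho|\le\varrho/4$ for large $S_0$. The function $\hat v$ is bounded and square integrable. For large $t$ it equals $t^{-\beta}e^{it^{1-\gamma}}$, whose derivative is $O(t^{-\beta-\gamma})$. Convolving with $\hat\zeta/2\pi$ gives $\widehat{\zeta v}(t)=\hat v(t)+O(t^{-\beta-\gamma})$. Hence
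$$
\hat f(t)=t^{-\beta}e^{it^{1-\gamma}}E(t)+O(t^{-\beta-\gamma}).
$$
Lemma \ref{zeros} provides an error density $f_\theta\le2\varrho$ which satisfies (A2), and (\ref{rem}) with $\delta=\gamma$. It has an echo at $h$ by Lemma \ref{allpass}. \fin

\noindent\textbf{Remark 4.} For bounded errors and $f_Y>0$, the limit variances do not vanish. Indeed, (\ref{ell}) holds for every $\beta$, and $\ell_b\to0$ in $L^2$ at distance more than $1$ from the support of $f_\theta$. So $\nu$ in (\ref{nu}) is a probability measure.

\subsection{Proofs of Theorems \ref{rare} and \ref{var}}

\noindent\emph{Proof of Theorem \ref{rare}.} By Lemma \ref{red}, this comes down to the smallness of the Bohr spectrum of a bounded function, which is classical (see Eggleston \cite{Egg}). We give the short argument. Fix $w\in\W$, scaled so that $|A_w|\le1$, and let $m_T(h)=T^{-1}\int_0^TA_w(t)e^{-ith}dt$. Then $\int|m_T|^2\le2\pi/T$ and $|m_T'|\le T/2$.

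Let $0<\eta<1$. If $|m_T(h)|>\eta$, then $|m_T|>\eta/2$ within distance $\eta/T$ of $h$. So $\{|m_T|>\eta\}$ is covered by at most $4\pi\eta^{-3}$ intervals of length $4/T$. The points which belong to infinitely many of these sets, for $T=(1+\eta)^j$, therefore form a set of Hausdorff dimension zero. Outside it, $\limsup_{T\to\infty}|m_T(h)|\le2\eta$. We take for $\mathcal E$ the union of these sets over rational $\eta$ and over a countable subset of $\W$ which is dense in $C_0$. \fin

\noindent\emph{Proof of Theorem \ref{var}.} By (\ref{approx}), the measures $\sigma^{-2}g_b^2(y)dy$ have masses tending to one. Vague compactness and $f_Y\in C_0$ give the first assertion.

For the converse, we use Lemma \ref{build} with $\varrho=\varphi$. Complete $\nu$ to a probability measure by an atom at $+\infty$. Take a typical i.i.d. sequence from it, and let $y_j$ be the point of $[-\sqrt{L(j)},\sqrt{L(j)}]$ closest to its $j$th term. Then $n^{-1}\sum_{j<n}w(y_j)\to\int w\,d\nu$ for all $w\in C_0$.

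Put $t_j=j^{1/\gamma}$ and $U(t)=e^{i(c_j+y_jt)}$ on $[t_j,t_{j+1}]$, where the real constants $c_j$ make $U$ continuous. Only $O(S^\gamma)$ of these intervals meet $[0,2S]$, so (a) follows from (\ref{vdc}). For large $S$, the function $U$ is Lipschitz on $[0,5S]$ with constant $\sqrt{L(S)}$, which gives (b). So there is an error law whose phase follows $U$.

If $\omega$ is supported in $[-M,M]$, then $A_w(t)=w(y_j)+o(1)$ for $t_j+M\le t\le t_{j+1}-M$. Hence
$$
\frac1T\int_0^TA_w(t)e^{-ith}dt=\frac1T\sum_{t_{j+1}\le T}w(y_j)\int_{t_j}^{t_{j+1}}e^{-ith}dt+o(1).
$$
For $h\ne0$ the first term on the right is $O(T^{\gamma-1})$. For $h=0$ it tends to $\int w\,d\nu$ by summation by parts, because $t_{j+1}-t_j$ increases and is $O(t_j/j)$. We conclude with Lemma \ref{red}. \fin

\section{Appendix}

\noindent\emph{Proof of Lemma \ref{cov}.} We have $\E v^2(X_0)\le\kappa/b$. For $s\ne0$, the covariance of $v(X_0)$ and $v(X_s)$ is bounded in absolute value by $\kappa\|v\|_1^2$, since the densities are bounded. It is also bounded by $4\|v\|_\infty^2\alpha(|s|)$, by Ibragimov's inequality \cite{Ibr}. Splitting at $|s|=b^{-1/d}$ gives
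$$
\sum_{s\ne0}\min(1,b^{-2}|s|^{-2d})\le\kappa/b,
$$
and the lemma follows. \fin

\noindent\emph{Proof of Lemma \ref{red}.} By Parseval's formula,
$$
\int g_b(y)g_b(y-h)e^{i\tau y}dy=\frac1{2\pi}\int\hat g_b(t+\tau)\overline{\hat g_b(t)}e^{-ith}dt .
$$
We use (\ref{approx}) and $\|q(\cdot+b\tau)-q\|_2\to0$. Uniformly for bounded $\tau$, the right side equals
$$
\frac1{2\pi}\int b\,q^2(bt)\,u(t+\tau)\overline{u(t)}e^{-ith}dt+o(1).
$$
Now integrate against $\omega$. Since $u(-t)=\overline{u(t)}$ and $\omega(-\tau)=\overline{\omega(\tau)}$, we have $A_w(-t)=\overline{A_w(t)}$. Together with $\sigma^2=\pi^{-1}\int_0^1q^2$, this gives the formula. For the last assertion, approximate $p$ in $L^1$ by step functions and use the boundedness of $A_w$. \fin

\noindent\emph{Proof of Lemma \ref{zeros}.} Choose $T_0$ such that $|\hat f(t)|\ge|t|^{-\beta}/2$ for $|t|\ge T_0$. Let $\psi$ be a smooth density supported so near $0$ that $\hat\psi\ne0$ on $[-T_0,T_0]$. The function $\tilde f=f+c_1\psi+c_2\psi'$ has transform $\hat f(t)+(c_1-ic_2t)\hat\psi(t)$.

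For small real $c_1,c_2$ we have $|\tilde f-\varrho|\le\varrho/3$, and this transform vanishes neither at $0$ nor for $|t|\ge T_0$. It vanishes at a point with $0<|t|<T_0$ only if $c_1-ic_2t=-\hat f(t)/\hat\psi(t)$. As $\hat f$ is $C^1$, the pairs $(c_1,c_2)$ for which this happens lie on a $C^1$ curve, which has planar measure zero. Choose a small pair off this curve, and put $B=1/\int\tilde f$ and $f_\theta=B\tilde f$. \fin

\noindent\emph{Proof of Lemma \ref{poly}.} Let $\omega$ be supported in $[-M,M]$, and let $S>1$. Choose $\delta>0$ with the following property: if $\arctan Q$ oscillates by at most $\delta$ on an interval, and $|Q|<S$ at some point of it, then $Q$ oscillates by at most $1/S$ there. Call $t$ \emph{good} if, on $[t-M,t+M]$, the polynomial $Q$ is monotone and $\arctan Q$ oscillates by at most $\delta$.

The line splits into at most $D$ intervals on which $Q$ is monotone. So $\arctan Q$ has total variation at most $\pi D$. By Fubini's theorem and Markov's inequality, the points which are not good have measure at most $2MD(1+\pi/\delta)$.

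Let $t$ be good. If $|Q|\ge S$ on $[t-M,t+M]$, both $A^Q(t)$ and $w(Q(t))$ are $O(1/S)$, by van der Corput's first estimate. Otherwise $|\int_t^{t+\tau}Q-\tau Q(t)|\le M/S$ for $|\tau|\le M$. In both cases $|A^Q(t)-w(Q(t))|\le\kappa_\omega/S$, where $\kappa_\omega$ depends only on $\omega$. We choose $S$ so that this is at most $\eta$.

Finally, $w\circ Q$ has total variation at most $D\|w'\|_1$. Integration by parts gives
$$
\Big|\int_Jw(Q(t))e^{-ith}dt\Big|\le\frac{2\|w\|_\infty+D\|w'\|_1}{|h|}.
$$
Since $A^Q$ and $w$ are bounded by $\|\omega\|_1$, the lemma follows. \fin

\end{document}
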